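# Taylorized Training Beyond the Stability Threshold: Sharp Approximation of the Entire Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylorized training optimizes the $k$-th order Taylor polynomial of a neural network in place of the network. For two-layer networks of width $m$, Bai et al. (2020) bounded its distance from full training by $O(m^{-k/2})$, under gradient flow, on a bounded time interval, and for fixed $k$.

We prove a coupling for gradient descent that holds for all times and all orders $k\ge2$ at once. It covers every learning rate up to $(2+\delta_0)/\lambda$, where $\lambda$ is the top eigenvalue of the Neural Tangent Kernel and $\delta_0>0$ does not depend on the width. At a learning rate $(2+\delta)/\lambda$ with small fixed $\delta>0$, linearized training diverges and the network moves by $\Theta(\delta)$ per neuron. We show that the $k$-th order model follows it with error $\Theta(\delta^k)$ per neuron, by proving matching upper and lower bounds. At stable learning rates, we also improve the function-space rate to $O(m^{-\lceil k/2\rceil})$.

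## 1 Introduction

Many guarantees for wide neural networks come from comparing the network with its linearization at initialization (Jacot et al., 2018; Du et al., 2018; Lee et al., 2019; Chizat et al., 2019). This comparison has a hard limit. If $\lambda$ is the top eigenvalue of the Neural Tangent Kernel (NTK), the linearized model diverges at learning rates above $2/\lambda$. The network often does not: its loss spikes, its weights move substantially, and it then converges. This is the *catapult* of Lewkowycz et al. (2020).

Bai et al. (2020) proposed training higher-order Taylor expansions, and found empirically that they follow the network even at large learning rates. Their theorem does not reach that regime. They asked whether the coupling can be proved for the entire trajectory, whether it can be proved at large learning rates, and what happens as $k\to\infty$.

We address all three questions for the network in their theorem. Our contributions are the following.

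- We couple Taylorized and full training for all time, at every learning rate up to a width-independent factor above $2/\lambda$ (Theorem 1). For the usual smooth activations, the error decays exponentially in $k$ at a fixed large width.
- We prove a matching parameter-space lower bound above the threshold, for every $k\ge2$ and every dataset satisfying our assumptions (Theorem 2).
- At an arbitrarily large fixed learning rate, we give a width-independent coupling through the exponential growth of the loss. It extends to all time if the network then reaches a stable minimum (Theorem 3).

**Paper organization.** Section 2 gives the setting and Section 3 recalls the existing guarantee. Section 4 states our results and Section 5 discusses related work. The proofs are in Appendices A–C.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. Fix data $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, $i\le n$, with $|x_i|=1$. The network and its Taylorized model are

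$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad f^{(k)}_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sum_{j=0}^k\frac{\sigma^{(j)}(w_{r,0}^\top x)}{j!}\big[(w_r-w_{r,0})^\top x\big]^j .$$

**Initialization and training.** The $a_r\sim\mathrm{Unif}\{\pm1\}$ and $w_{r,0}\sim N(0,I_d)$ are independent, and only $W$ is trained. *Full training* is

$$W_{t+1}=W_t-\eta\nabla L(W_t),\qquad L(W)=\tfrac12\sum_i(f_W(x_i)-y_i)^2 .$$

*Taylorized training* $W^{(k)}_t$ uses $f^{(k)}$ in place of $f$, with the same $W_0$ and $\eta$. The tangent kernel is

$$\widehat\Theta(W)_{ij}=\frac{x_i^\top x_j}{m}\sum_r\sigma'(w_r^\top x_i)\,\sigma'(w_r^\top x_j).$$

Put $\widehat\Theta=\widehat\Theta(W_0)$ and $\Theta=\mathbb E\widehat\Theta$, and define

$$\delta=\eta\lambda_{\max}(\widehat\Theta)-2,\qquad h=m^{-1/2},\qquad \rho=\max(\delta,0)+h,\qquad\gamma=|\delta|+h .$$

The stability threshold is $\delta=0$.

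**Assumption 1.** The matrix $\Theta$ is positive definite.

**Assumption 2.** The derivative $\sigma'$ is bounded and Lipschitz.

We call $k\ge1$ *admissible* if $\sigma^{(k)}$ exists and is Lipschitz. With $L_k$ its Lipschitz constant, we put

$$\omega_k(s)=L_k s^k/k! .$$

Assumptions 1–2 and admissibility are the hypotheses of Bai et al. (2020). Near the threshold we need one more.

**Assumption 3.** The top eigenvalue of $\Theta$ is simple, and $x_i\ne\pm x_j$ for $i\neq j$. The activation is not affine, and $\sigma''$ is Lipschitz and tends to $0$ at $\pm\infty$.

The conditions on $\sigma$ hold for tanh, sigmoid, softplus, erf and GELU. For each of these, $\sigma'$ is bounded and holomorphic on a strip, so Cauchy's estimates give $\omega_k(s)\le(Cs)^k$ for all $k$.

## 3 The Existing Guarantee and Its Limitations

Bai et al. (2020, Theorem 1) consider gradient flow with fixed $k$ and a fixed horizon $t_0$. They bound the parameter and function errors by $O(m^{-k/2})$, with a constant that may grow exponentially in $t_0$. Two obstacles prevent their argument from crossing the threshold.

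1. It needs every neuron to move by $O(m^{-1/2})$. In a catapult, the movement does not vanish as $m\to\infty$.
2. For fixed $\delta>0$, the spike takes order $\log m$ steps to develop. During that time a perturbation can be amplified by order $\sqrt m$, so a direct Gronwall bound loses a power of the width.

## 4 Theoretical Results

**Theorem 1 (Coupling along the entire trajectory: informal version).** *Let $\sigma$ be one of the five activations above, and let Assumptions 1 and 3 hold. There are constants $\delta_0,K>0$ such that the following holds with high probability for large $m$. For every learning rate with $\delta\le\delta_0$ and every $k\ge2$, both training losses tend to zero, and*

$$\sup_{t\ge0}\ \max\Big\{\|W_t-W^{(k)}_t\|_F,\ \sup_{|x|=1}\big|f_{W_t}(x)-f^{(k)}_{W^{(k)}_t}(x)\big|\Big\}\le\sqrt m\,\frac\rho\gamma\,(K\rho)^k .$$

The formal version, for general activations, is Theorem 4 in Appendix A. After adjusting $K$, the bound reads as follows.

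| Learning rate | Error for all time |
|---|---|
| $\delta\le-\text{const}$, or gradient flow | $K^k m^{-k/2}$ |
| $\delta=O(m^{-1/2})$, of either sign | $K^k m^{-(k-1)/2}$ |
| $m^{-1/2}\le\delta\le\delta_0$ | $\sqrt m\,(K\delta)^k$ |

The first row also holds for $k=1$ and without Assumption 3. In that row, the function-space error improves to $O(m^{-(k+1)/2})$ for odd $k$.

In the last row, the weights and the outputs change by order $\sqrt m\,\delta$ during training. The error relative to this scale is $O(K^k\delta^{k-1})$ at every large width, and $k=O(\log m)$ gives any inverse-polynomial absolute accuracy. The next theorem shows that the dependence on $m$ and $\delta$ is exact in parameter space.

**Theorem 2 (Sharpness above the threshold).** *Let Assumptions 1–3 hold, let $k\ge2$, and let $k$ and $k+1$ be admissible. There is $\bar\delta_k>0$ such that the following holds with probability tending to one. For every learning rate with $h\log m\le\delta\le\bar\delta_k$, linearized training diverges, and*

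$$\lim_{t\to\infty}\|W_t-W_0\|_F\asymp\sqrt m\,\delta,\qquad \sup_{t\ge0}\|W_t-W_t^{(k)}\|_F\asymp\sqrt m\,\delta^k .$$

*The implied constants depend only on $k$, $\sigma$ and the data.*

In this range, the Frobenius error therefore vanishes if and only if $\delta=o(m^{-1/(2k)})$. Each additional order extends the range of learning rates with vanishing error by a power of the width.

For still larger learning rates the network itself need not converge, but a coupling remains available.

**Theorem 3 (Arbitrary learning rates).** *Let Assumptions 1–2 hold. Fix $\eta>2/\lambda_{\max}(\Theta)$, $R\ge1$ and $\nu,q\in(0,1)$, and put $\rho_t=h(1+\delta)^t$. There are $c,K,K'>0$ such that, for large $m$, the following hold with probability at least $1-q$ for every admissible $k$.*

*(a) If $\rho_t\le R$ and $\omega_k(K\rho_t)\le1$, then $\max_r|w_{r,t}-w^{(k)}_{r,t}|\le\rho_t\,\omega_k(K\rho_t)$.*

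*(b) Suppose that at some time $T$ with $\rho_T\le R$, we have $L(W_T)\le cm$ and the spectrum of $\eta\widehat\Theta(W_T)$ lies in $[\nu,2-\nu]$. If $\omega_k(K')\le1$, then $\sup_{t\ge0}\max_r|w_{r,t}-w^{(k)}_{r,t}|\le\omega_k(K')$.*

For erf and GELU we have $L_k\le C^k\sqrt{k!}$. These bounds then tend to zero as $k\to\infty$, uniformly in the width, whatever the values of $\eta$ and $R$.

**Proof idea.** Near the threshold, the residual aligns with the top eigenvector of the NTK and alternates in sign. Its amplitude has a single peak with exponential tails. We compare the two amplitudes through their *ratio*, which removes the exponential growth they share. We compare the weights two steps at a time, which cancels the oscillation. The resulting inequalities close in a weighted norm, with no loss depending on the time of the peak.

## 5 Related Work

**Linearization and finite-width corrections.** Lee et al. (2019) and Chizat et al. (2019) prove time-uniform couplings for $k=1$ in the stable regime. Our Lemma 2 builds on the usual argument for that regime. Dyer & Gur-Ari (2019) and Huang & Yau (2019) identify the $1/m$ size of the correction to linearized training. The parity cancellation that we use for odd $k$ is the one behind their results. Huang & Yau also obtain approximations of every order under gradient flow, by truncating a hierarchy of kernels. Bai & Lee (2020) couple randomized networks with higher-order terms of their expansion.

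**Catapults in quadratic models.** Zhu et al. (2022) prove that quadratic expansions of two-layer ReLU networks catapult on a single example or on one-dimensional data. They compare these models with the network experimentally. Meltzer et al. (2023) give sufficient conditions for catapults in quadratic models and homogeneous networks. We know of no earlier bound on the distance between a network and its Taylorized model through a catapult.

**Self-stabilization.** The mechanism behind Lemma 5 is the self-stabilization of Damian et al. (2022). Our planar recursion is their simplified system without the progressive sharpening term. Their approximation theorem assumes progressive sharpening, a bounded horizon and a lower bound on the oscillation, so it does not apply here. MacDonald et al. (2025) and MacDonald & Vidal (2026) prove normal forms and convergence theorems near flat minima, and Gan (2026) gives a bifurcation analysis. These works describe gradient descent on one objective, whereas we compare two objectives uniformly in time and width.

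## 6 Conclusion

Taylorized models of order at least two follow the entire training trajectory at learning rates where linearized training diverges. We determined the exact order of their parameter error in that regime.

The constant $\delta_0$ is small and depends on the data. Beyond it, our all-time guarantee is conditional on the network settling. Deep networks, stochastic gradients and a repeated top eigenvalue are not covered by our near-threshold analysis.

## A Proof of Theorem 1

### A.1 Formal statement of Theorem 1

**Theorem 4 (Formal version of Theorem 1).** *Let Assumptions 1–3 hold and fix $q\in(0,1)$. There are $\delta_0,K>0$ such that, for all large $m$, the following holds with probability at least $1-q$. For every $\eta>0$ with $\delta\le\delta_0$, and every admissible $k$ with*

$$\varepsilon_k:=\omega_k(K\rho)/\gamma\le1,$$

*both training losses tend to zero, and*

$$\sup_{t\ge0}\max_r|w_{r,t}-w^{(k)}_{r,t}|\le\rho\varepsilon_k,\qquad \sup_{t\ge0}\sup_{|x|=1}\big|f_{W_t}(x)-f^{(k)}_{W_t^{(k)}}(x)\big|\le\sqrt m\,\rho\varepsilon_k .$$

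*Moreover:*

*(i) On the range $h\log m\le\delta\le\delta_0$, the constants $K$ and $\delta_0$ can be chosen independently of $q$.*

*(ii) On the range $\delta\le-\delta_1$, for any fixed $\delta_1>0$, Assumption 3 is not needed, and $K$ then depends on $\delta_1$. The bounds likewise hold for gradient flow, with $\rho=h$ and $\gamma=1$.*

*(iii) In the setting of (ii), fix an odd $k$ such that $k$ and $k+1$ are admissible. For large $m$, with probability at least $1-q$, the function-space error is $O(m^{-(k+1)/2})$, uniformly in $t$ and $x$.*

If $\omega_k(s)\le(Cs)^k$, then $\varepsilon_k\le1$ holds for all $k\ge2$ once $\delta_0$ and $h$ are small. This gives Theorem 1.

### A.2 Notation and the stable regime

Constants $c,C>0$ may change from line to line. They may depend on the data, $\sigma$ and $q$. They never depend on $m$ or $t$, and they depend on $\eta$ or $k$ only where we say so. A tilde marks a Taylorized quantity. We write $\omega=\omega_k$ and repeatedly use

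$$\omega(\lambda s)\le\lambda\,\omega(s)\qquad(0\le\lambda\le1).$$

For $U=(u_r)$ and $U'=(u_r')$ in $(\mathbb R^d)^m$, put

$$\|U\|=\max_r|u_r|,\qquad\langle U,U'\rangle=\frac1m\sum_r u_r^\top u'_r,\qquad\|U\|_2=\langle U,U\rangle^{1/2}\le\|U\| .$$

Define $G(U)\in\mathbb R^n$ and the linear map $A(U):\mathbb R^n\to(\mathbb R^d)^m$ by

$$G(U)_i=h\big(f_{W_0+U}(x_i)-y_i\big),\qquad (A(U)g)_r=a_r\sum_i g_i\,\sigma'\big((w_{r,0}+u_r)^\top x_i\big)x_i .$$

Operator norms and $O(\cdot)$ terms for arrays refer to $\|\cdot\|$, and adjoints refer to $\langle\cdot,\cdot\rangle$. The derivative of $G$ is $A^*$, and $A(U)^*A(U)=\widehat\Theta(W_0+U)$.

Let $U_t=W_t-W_0$, $g_t=G(U_t)$ and $A_t=A(U_t)$. Let $\bar A_t$ be the average of $A$ over the segment $[U_t,U_{t+1}]$. Then, exactly,

$$U_{t+1}=U_t-\eta A_tg_t,\qquad g_{t+1}=(I-B_t)g_t,\qquad B_t=\eta\bar A_t^*A_t . \tag{1}$$

The same identities hold with tildes. We also put

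$$A_\circ=A(0),\qquad B_\circ=\eta\widehat\Theta,\qquad P=A_\circ\widehat\Theta^{-1}A_\circ^* .$$

Thus $P$ is the orthogonal projection onto the range of $A_\circ$. By the law of large numbers and Chebyshev's inequality, we may work on an event where $\widehat\Theta$ is close to $\Theta$ and $|G(0)|\le Ch$. On this event $\|P\|\le C$.

**Lemma 1 (Basic estimates).** *For all $U,U'$, all $g\in\mathbb R^n$ and all unit $x$,*

$$\|A(U)\|\le C,\qquad\|A(U)-A(U')\|\le C\|U-U'\|,\qquad\|A(U)-\tilde A(U)\|\le C\omega(\|U\|),$$

$$\|(A(U)-A(U'))g\|_2\le C|g|\,\|U-U'\|_2,$$

$$h\big|f_{W_0+U}(x)-f^{(k)}_{W_0+U'}(x)\big|\le C\|U-U'\|_2+\|U'\|\,\omega(\|U'\|). \tag{2}$$

*Proof.* Apply Assumption 2 to each neuron. At displacement $s$, the Taylor remainder of $\sigma'$ at degree $k-1$ is at most $\omega(|s|)$. The remainder of $\sigma$ at degree $k$ is at most $|s|\omega(|s|)$. ∎

**Lemma 2 (Coupling near a stable minimum).** *For each $\nu>0$ there are $c,C_0,C$ with the following property. Suppose $\|I-\eta A_T^*A_T\|\le1-\eta\nu$, and put*

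$$\xi=|g_T|+|\tilde g_T|+\|U_T-\tilde U_T\|,\qquad\varepsilon=\omega(\|U_T\|+C_0\xi).$$

*If $\xi+\varepsilon\le c$, then for $t\ge T$ both trajectories stay within $C_0\xi$ of $U_T$, and $|g_t|,|\tilde g_t|\le\xi(1-\eta\nu/2)^{t-T}$. Moreover,*

$$N:=\sup_{t\ge T}\|U_t-\tilde U_t\|\le C\big(\|U_T-\tilde U_T\|+|g_T-\tilde g_T|+\xi\varepsilon\big).$$

*Proof.* Let $C_A=1+\sup_U\|A(U)\|$ and $C_0=1+2C_A/\nu$. On the ball of radius $C_0\xi$ about $U_T$, both $A$ and $\tilde A$ are within $C(\xi+\varepsilon)$ of $A_T$. For small $c$, their norms there are at most $C_A$.

Suppose the first two claims hold up to time $t$. Summing the updates shows that both iterates at time $t+1$ are in the ball. Hence $I-B_t$ and $I-\tilde B_t$ have norm at most $1-\eta\nu/2$, and the claims hold at $t+1$.

Next, $g_{t+1}-\tilde g_{t+1}=(I-B_t)(g_t-\tilde g_t)-(B_t-\tilde B_t)\tilde g_t$. Taking norms and summing gives

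$$\eta\sum_{t\ge T}|g_t-\tilde g_t|\le C|g_T-\tilde g_T|+C\xi\sup_{t\ge T}\|B_t-\tilde B_t\|/\eta . \tag{3}$$

By Lemma 1, both $\|A_t-\tilde A_t\|$ and $\|B_t-\tilde B_t\|/\eta$ are at most $C(N+\varepsilon)$. Summing the differences of the weight updates therefore gives

$$N\le\|U_T-\tilde U_T\|+C|g_T-\tilde g_T|+C\xi(N+\varepsilon).$$

Since $N$ is finite and $\xi$ is small, the term $C\xi N$ can be absorbed on the left. ∎

### A.3 Full training near the threshold

Assumption 3 is in force in this subsection. For a unit vector $\mathbf e=(e_i)\in\mathbb R^n$, define

$$\phi(w)=\sum_i e_i\sigma(w^\top x_i),\qquad \mathsf b_1=\nabla^2\phi\,\nabla\phi,\qquad \mathsf b_k=\nabla^{k+1}\phi\big[\nabla\phi,\mathsf b_1^{\otimes(k-1)},\,\cdot\,\big].$$

**Lemma 3 (Non-degeneracy).** *If $k$ and $k+1$ are admissible, the bounded continuous vector field $\mathsf b_k$ is not identically zero. In particular this holds for $k=1$.*

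*Proof.* Since $\sigma^{(k+1)}$ is Lipschitz, it is a uniform limit of difference quotients of $\sigma''$ of order $k-1$. It therefore vanishes at infinity.

Choose $i$ with $e_i\ne0$. Choose $\xi\perp x_i$ with $\xi^\top x_j\neq0$ for all $j\ne i$. Let $w=sx_i+N\xi$, and let $N\to\infty$ along a sequence on which every $\sigma'(N\xi^\top x_j)$ converges. Because $\sigma''$ vanishes at infinity, $x_i^\top\nabla\phi(w)\to e_i\sigma'(s)+\beta$ for a number $\beta$ independent of $s$. Consequently,

$$\mathsf b_k(w)\to e_i^k\,\sigma^{(k+1)}(s)\,\sigma''(s)^{k-1}\,\big(e_i\sigma'(s)+\beta\big)^k\,x_i .$$

The activation is not a polynomial, so $\sigma^{(k+1)}$ has no zero on some interval. By Rolle's theorem, the other factors have finitely many zeros there. The limit is thus nonzero for some $s$. ∎

From now on $\mathbf e$ is the top unit eigenvector of $\widehat\Theta$. With a suitable sign, it converges in probability to that of $\Theta$. Let $v=A_\circ\mathbf e$, and let $H$ be the derivative of $U\mapsto A(U)\mathbf e$ at $0$. The operator $H$ is symmetric, with blocks $a_r\nabla^2\phi(w_{r,0})$. Put

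$$b=Hv=(\mathsf b_1(w_{r,0}))_{r\le m}.$$

We need three facts about the initialization.

- The norm $\|b\|_2$ converges in probability to a positive constant, by Lemma 3 and the law of large numbers.
- We have $|A_\circ^*b|=O_{\mathbb P}(h)$. Indeed, its coordinates are polynomials in $\mathbf e$ whose coefficients have the form $m^{-1}\sum_r a_rF(w_{r,0})$, with $F$ fixed and bounded.
- The variable $\mathbf e^\top G(0)/h$ converges in law to a Gaussian, by the central limit theorem. The limit has positive variance because the limiting $\phi$ is not identically zero.

We may therefore restrict our event, keeping probability at least $1-q$, so that

$$\|b\|_2\ge c,\qquad|A_\circ^*b|\le Ch,\qquad|\mathbf e^\top G(0)|\ge ch .$$

The first of these constants and the spectral bounds on $\widehat\Theta$ do not depend on $q$.

Let $\delta_0$ be small and $h\le\delta_0$. We treat two cases in parallel.

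- **Case I:** $|\delta|\le\delta_0$, and constants may depend on $q$.
- **Case II:** $h\log m\le\delta\le\delta_0$, and constants do not depend on $q$ unless marked. The required size of $m$ may depend on $q$.

In both cases $\eta\asymp1$. Replacing $(\sigma,y)$ by $(\sqrt\eta\,\sigma,\sqrt\eta\,y)$ and $\eta$ by $1$ leaves the weight trajectories unchanged and alters the estimates above only by constants. **We therefore take $\eta=1$.** Then $B_\circ\mathbf e=(2+\delta)\mathbf e$, and the other eigenvalues of $B_\circ$ lie in $[c,2-c]$.

Write $g_t=z_t(\mathbf e+\chi_t)$ with $\chi_t\perp\mathbf e$, and likewise for $\tilde g_t$. Put

$$\ell_t=\log(\tilde z_t/z_t),\qquad\Delta_t=\max_{0\le j\le t+1}\|U_j-\tilde U_j\| .$$

The proofs below show that these are well defined.

**Lemma 4 (Starting conditions).** *Discard a suitable number $t_0(q)$ of initial steps and restart the clock, keeping the same expansion point. Then, with $\bar\rho=\sqrt{\rho|z_0|}$,*

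$$\begin{gathered}|A_\circ^*b|\le C\rho,\qquad|\chi_0|\le C,\qquad0<|z_0|\le C\rho,\qquad|\delta|+|z_0|\ge c\gamma,\\ \|U_0\|\le C\bar\rho,\qquad|\langle b,U_0\rangle|\le\rho^2 .\end{gathered} \tag{4}$$

*If $\omega(\rho)\le1$, the discarded steps satisfy $\|U-\tilde U\|\le\rho\,\omega(\rho)$ and $\|\tilde U\|\le\rho$, and*

$$\Delta_0/\rho+|\chi_0-\tilde\chi_0|+|\ell_0|\le\omega(\bar\rho). \tag{5}$$

*In Case II, $\bar\rho/\rho\to0$ uniformly as $m\to\infty$.*

*Proof.* In Case I take $t_0=0$. Then $U_0=\tilde U_0=0$, $U_1=\tilde U_1$ and $|z_0|\asymp h$, and all the claims follow.

In Case II, choose $t_0(q)$ so that the component of $(I-B_\circ)^{t_0}G(0)$ orthogonal to $\mathbf e$ is at most half of its component along $\mathbf e$. For $t\le t_0+1$, induction in (1) gives

$$\|U_t\|=O_q(h),\qquad g_t=(I-B_\circ)^tG(0)+O_q(h^2),\qquad\langle b,U_t\rangle=-\sum_{j<t}(A_j^*b)^\top g_j=O_q(h^2).$$

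Hence $|z_{t_0}|\asymp_q h$ and $|\chi_{t_0}|\le1$.

If $\omega(\rho)\le1$, then $\omega(C_qh)\le C_qh/\rho=o(1)$. The same induction, with Lemma 1, gives

$$\|U_t-\tilde U_t\|+|g_t-\tilde g_t|\le h\,\omega(C_qh).$$

After enlarging $C_q$, the left side of (5) is at most $\omega(C_qh)$. All the claims now follow from $h/\bar\rho\to0$ and $\bar\rho/\rho\to0$. ∎

In these coordinates, (1) becomes

$$z_{t+1}=-(1+\kappa_t)z_t,\qquad\kappa_t=\kappa(B_t,\chi_t),\qquad\chi_{t+1}=\Psi(B_t,\chi_t),$$

where

$$\kappa(B,\chi)=\delta+\mathbf e^\top(B-B_\circ)(\mathbf e+\chi),\qquad\Psi(B,\chi)=\frac{(I-\mathbf e\mathbf e^\top)(B-I)(\mathbf e+\chi)}{1+\kappa(B,\chi)} .$$

The map $\Psi(B_\circ,\chi)=(B_\circ-I)\chi/(1+\delta)$ is a strict linear contraction of $\mathbf e^\perp$.

Let $C_\chi$ be one more than the bound on $|\chi_0|$ in (4). There are constants $c_0>0$ and $\mu<1$ such that the following hold whenever $\|B-B_\circ\|\le c_0$ and $|\chi|\le C_\chi$. The function $\kappa$ is $C$-Lipschitz, $|\kappa|\le1/2$, $|\Psi|\le C_\chi$, and for any two points of this set,

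$$|\Psi(B,\chi)-\Psi(B',\chi')|\le\mu|\chi-\chi'|+C\|B-B'\| . \tag{6}$$

Indeed, on this set $\partial_B\Psi$ is bounded, and $\partial_\chi\Psi$ is within $O(c_0)$ of the contraction above. We put $\theta_t=\gamma+\mu^t$.

**Lemma 5 (Shape of the full trajectory).** *There are $\alpha\asymp\gamma$ and an integer $t_*\ge0$ such that the following hold for all $t$, with $E_t=e^{-2\alpha(t_*-t)_+}$ and $\tau_t=\frac12\sum_{j<t}z_j^2$.*

*(a) $|z_t|\le C\rho\, e^{-4\alpha|t-t_*|}$ and $\|U_t\|\le C\rho E_t$.*

*(b) $|\chi_t|\le C\theta_t$ and $|g_t+g_{t+1}|+\|U_{t+2}-U_t\|\le C\theta_t|z_t|$.*

*(c) $U_t=U_0+A_\circ B_\circ^{-1}(g_t-g_0)-\tau_tb+O(\rho^2)$.*

*(d) In Case II, $\tau_\infty\asymp\rho$ and $|z_{t_*+j}|\ge c\rho\,e^{-C\rho j}$ for all $j\ge0$.*

*Proof.* Let $D$ be a large constant, and suppose that $\|U_t\|\le D\rho$ for $t\le T$. By (4), this holds for $T=0$. Steps 1–3 extend it to $T+1$. We write $O_D$ for bounds that may depend on $D$. Unmarked constants do not depend on $D$, and $\delta_0$ is chosen after $D$.

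**Step 1: two consecutive updates.** Since $G$ is Lipschitz, $|g_t|$ and $\|U_t\|$ are $O_D(\rho)$ for $t\le T+1$. So $B_t=B_\circ+O_D(\rho)$ for $t\le T$. Comparing with $\Psi(B_\circ,0)=0$ in (6), we obtain for $t\le T+1$

$$z_t\ne0,\qquad|\chi_t|\le C_\chi,\qquad|\chi_t|=O_D(\theta_t).$$

It follows that for $t\le T$,

$$g_t+g_{t+1}=z_t(2I-B_t)(\mathbf e+\chi_t)=O_D(\theta_t|z_t|),\qquad U_{t+1}-U_t=-z_t\big(v+O_D(\theta_t)\big).$$

Since $\sigma''$ is Lipschitz, $(A_{t+1}-A_t)g_t=-z_t^2b+O_D(\theta_tz_t^2)$. Insert these estimates into the identity

$$U_{t+2}-U_t=-A_{t+1}(g_t+g_{t+1})+(A_{t+1}-A_t)g_t .$$

The result is

$$U_{t+2}-U_t=-A_\circ(g_t+g_{t+1})-z_t^2b+O_D(\rho\theta_t|z_t|). \tag{7}$$

**Step 2: a planar recursion.** Define

$$s_t=\delta+\langle b,U_t+U_{t+1}\rangle,\qquad p_t=\|b\|_2|z_t|,\qquad\zeta_t=s_t+\mathrm ip_t\in\mathbb C .$$

Pairing (7) with $b$ and using $|A_\circ^*b|\le C\rho$ gives

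$$s_{t+1}=s_t-p_t^2+O_D(\rho\theta_tp_t).$$

Expanding both factors of $\mathbf e^\top B_t\mathbf e=\langle\bar A_t\mathbf e,A_t\mathbf e\rangle$ to first order gives

$$\mathbf e^\top B_t\mathbf e=2+\delta+\big\langle b,\tfrac32U_t+\tfrac12U_{t+1}\big\rangle+O_D(\rho^2).$$

Also $\langle b,U_{t+1}-U_t\rangle=-(A_t^*b)^\top g_t=O_D(\rho^2)$. Hence $\kappa_t=s_t+O_D(\rho\theta_t)$. As $p_{t+1}=(1+\kappa_t)p_t$, we conclude that

$$\zeta_{t+1}=\zeta_t(1+\mathrm ip_t)+O_D(\rho\theta_tp_t). \tag{8}$$

Every $\zeta_t$ lies in the upper half-plane. Put $R_0=|\zeta_0|$ and $\psi_t=\pi-\arg\zeta_t\in(0,\pi)$. By (4), $s_0=\delta+O(\rho^2)$ and $R_0\asymp\gamma$.

We also have $\psi_0\le C\rho/\gamma$. If $\delta\ge-h$, this holds because $\gamma\le2\rho$. Otherwise $s_0\le-\gamma/4$, and $\psi_0\le p_0/|s_0|\le C\rho/\gamma$.

As long as $|\zeta_t|\ge R_0/2$, equation (8) and the bound $p_t=O_D(\rho)$ give

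$$\log\zeta_{t+1}-\log\zeta_t=\mathrm ip_t+O_D\big(\rho p_t+\mu^t\rho^2/\gamma\big).$$

Let $S_t=\sum_{j<t}p_j$. Summing imaginary parts yields

$$\psi_0-\psi_t=S_t+O_D(\rho S_t+\rho^2/\gamma).$$

Since $\psi_t>0$, this bounds $S_t$. Summing real parts as well, we obtain

$$S_t\le C\rho/\gamma,\qquad\psi_t=\psi_0-S_t+O_D(\rho^2/\gamma),\qquad|\zeta_t|=R_0\big(1+O_D(\rho)\big). \tag{9}$$

The condition $|\zeta_t|\ge R_0/2$ therefore persists, and (9) holds for all $t\le T+1$. In particular, with constants independent of $D$,

$$p_t=|\zeta_t|\sin\psi_t\le C\rho,\qquad\tau_t\le C\rho,\qquad\sum_{j<t}\theta_j|z_j|\le C\rho .$$

**Step 3: closing the induction.** Let $t\le T+1$. From $g_t-g_0=A_\circ^*(U_t-U_0)+O_D(\rho^2)$ we get

$$P(U_t-U_0)=A_\circ B_\circ^{-1}(g_t-g_0)+O_D(\rho^2).$$

Apply $I-P$ to (7) and sum over times less than $t$. This gives

$$(I-P)(U_{t+1}+U_t-U_1-U_0)=-2\tau_t(I-P)b+O_D(\rho^2).$$

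Now $Pb=O(\rho)$. Also, for $j\le T+1$,

$$(I-P)(U_{j+1}-U_j)=-(I-P)(A_j-A_\circ)g_j=O_D(\rho^2).$$

Hence $(I-P)(U_t-U_0)=-\tau_tb+O_D(\rho^2)$. Adding the two components gives the formula in (c), and therefore

$$\|U_{T+1}\|\le C\rho+O_D(\rho^2)\le D\rho$$

for large $D$ and small $\delta_0$. This completes the induction. We now fix $D$, so that (b), (c) and (9) hold for all $t$.

**Step 4: exponential tails.** The sequence $\bar\psi_t=\psi_0-S_t$ decreases and stays above $-C\rho$. Since $|\kappa_t|\le C\gamma$, Step 2 gives

$$\log(p_{t+1}/p_t)=-R_0\cos\bar\psi_t+O(\gamma^2+\rho\mu^t).$$

There are three successive phases, of which the first two may be empty.

- While $\bar\psi_t\ge2\pi/3$, this logarithm is at least $R_0/4-C\rho\mu^t$. The phase ends because $p_t$ is bounded.
- While $\pi/3<\bar\psi_t<2\pi/3$, we have $p_t\ge R_0/2$. The phase therefore lasts at most $C/\gamma$ steps.
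- Once $\bar\psi_t\le\pi/3$, the logarithm is at most $-R_0/4+C\rho\mu^t$.

Let $t_*$ be the start of the third phase, and let $\alpha=R_0/16$. Together with $p_t\le C\rho$, these estimates give the first bound in (a).

In particular, $\|U_0\|+\|U_1\|\le C\bar\rho\le C\rho E_0$. Summing (b) over times of one parity gives $\|U_t\|\le C\rho E_t$.

In Case II we have $\gamma=\rho$ and $s_0>0$, so $\psi_0>\pi/2$. Thus $\bar\psi_{t_*}=\pi/3+O(\rho)$ and $p_{t_*}\ge R_0/2$. The lower bound on $|z_{t_*+j}|$ follows from $|\kappa_t|\le C\rho$. Summing its square gives $\tau_\infty\ge c\rho$, which proves (d). ∎

### A.4 Proof of Theorem 4

**Step 1: the stable range.** In Steps 1 and 2 we do not normalize $\eta$. If $\delta\le-\delta_1$, then $\|I-\eta\widehat\Theta\|\le1-\eta\nu$ for a constant $\nu>0$.

Apply Lemma 2 with $T=0$ and $\xi\le Ch$. Its smallness condition holds for large $K$ and $m$, because $\omega(Ch)\le(C/K)\gamma\varepsilon_k$ and $\gamma\le3$. Both residuals then tend to zero, and

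$$\|U_t\|+\|\tilde U_t\|\le Ch,\qquad\|U_t-\tilde U_t\|\le Ch\,\omega(Ch)\le(C/K)\rho\varepsilon_k .$$

With (2), this proves both bounds for large $K$.

These estimates are uniform as $\eta\to0$. The vector fields are locally Lipschitz and the iterates stay bounded, so the iterates converge to the gradient flows on compact time intervals. This proves (ii).

**Step 2: odd orders.** In this step constants may depend on $k$. For a unit vector $x$, let $A_x(U)$ be the array with blocks $a_r\sigma'((w_{r,0}+u_r)^\top x)x$.

By Step 1 and (1), every point $U$ of every segment $[\tilde U_t,\tilde U_{t+1}]$ has the form $A_\circ\beta+O(h^2)$, with $\beta\in\mathbb R^n$ and $|\beta|\le Ch$. For such $U$ and unit $x,x'$,

$$\langle A_x(U)-\tilde A_x(U),A_{x'}(0)\rangle=\frac{x^\top x'}{k!\,m}\sum_r\sigma^{(k+1)}(w_{r,0}^\top x)\,\sigma'(w_{r,0}^\top x')\,\big(x^\top(A_\circ\beta)_r\big)^k+O(h^{k+1}).$$

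Since $a_r^k=a_r$, the main term is a finite combination, with coefficients $O(h^k)$, of the averages

$$\frac1m\sum_r a_r\,\sigma^{(k+1)}(w_{r,0}^\top x)\,\sigma'(w_{r,0}^\top x')\prod_{l=1}^k\sigma'(w_{r,0}^\top x_{i_l}).$$

The summands are centered, bounded and $C|w_{r,0}|$-Lipschitz in $(x,x')$. A bounded class that is Lipschitz in a bounded finite-dimensional parameter, with a square-integrable Lipschitz constant, is Donsker (van der Vaart, 1998, Theorem 19.5 and Example 19.7). The averages are therefore $O_{\mathbb P}(h)$, uniformly in $x$ and $x'$. With the required probability, the inner product above is $O(h^{k+1})$.

As in (1), we have $h(f_{W_{t+1}}(x)-f_{W_t}(x))=-B_t(x)g_t$. Here the $j$-th entry of the row vector $B_t(x)$ is the average of $\eta\langle A_x(U),A_{x_j}(U_t)\rangle$ over $U\in[U_t,U_{t+1}]$.

Replacing the full trajectory by the Taylorized one changes this entry by $O(\eta h^{k+1})$, by Step 1. Replacing $A$ by $\tilde A$ in either factor also changes it by $O(\eta h^{k+1})$. This follows from the estimate just proved, since $A-\tilde A=O(h^k)$ and the other factor is within $O(h)$ of its value at $0$. Hence

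$$|B_t(x)-\tilde B_t(x)|\le C\eta h^{k+1}.$$

Taking $x=x_i$ and applying (3) gives $\eta\sum_t|g_t-\tilde g_t|\le Ch^{k+2}$. We also have $\eta\sum_t|\tilde g_t|\le Ch$. Summing the increments at an arbitrary $x$ gives

$$h\big|f_{W_t}(x)-f^{(k)}_{W_t^{(k)}}(x)\big|\le Ch^{k+2},$$

which is (iii).

**Step 3: the ratio of the residuals.** It remains to treat Cases I and II, in the notation of Appendix A.3. Choose $C_1\ge1$ so that $\bar\rho\le C_1\rho E_0$ and $\|U_j\|+\rho E_t\le C_1\rho E_t$ whenever $j\le t+1$. Put

$$\varepsilon=\omega(C_1\rho),\qquad M_t=\Delta_t+\varepsilon E_t,\qquad\Sigma_t=\sum_{j<t}M_j .$$

The sequence $M_t$ is nondecreasing, and $\varepsilon\le(C_1/K)\gamma\varepsilon_k$.

Let $c_1\le1$ be a small constant, and take $K$ so large that $\varepsilon\le c_1\gamma$. We prove by induction that

$$\Delta_t\le c_1\rho E_t . \tag{10}$$

The right side of (5) is at most $\varepsilon E_0$, so (10) holds at $t=0$. Suppose it holds for $t\le T$. The estimates below are for $t\le T$, and their constants depend on neither $c_1$ nor $K$.

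We have $M_t\le2c_1\gamma E_t$. For $j\le t+1$, we also have $\omega(\|\tilde U_j\|)\le\varepsilon E_t$. Lemma 1 therefore gives

$$\|A_t-\tilde A_t\|+\|A_{t+1}-\tilde A_{t+1}\|+\|B_t-\tilde B_t\|\le CM_t .$$

In particular $\|\tilde B_t-B_\circ\|\le C\gamma\le c_0$, so (6) applies to both trajectories. Together with (5), it gives

$$|\chi_t-\tilde\chi_t|+|\kappa_t-\tilde\kappa_t|\le CM_t .$$

Since $\ell_{t+1}-\ell_t=\log(1+\tilde\kappa_t)-\log(1+\kappa_t)$, we obtain, for small $c_1$,

$$|\ell_t|\le M_0+C\Sigma_t\le Cc_1\big(1+\gamma(t-t_*)_+\big)\le1+\alpha(t-t_*)_+ .$$

Put $Z_t=\rho e^{-3\alpha|t-t_*|}$. Lemma 5(a) and the inequality $|e^\ell-1|\le|\ell|e^{|\ell|}$ now give

$$|\tilde z_t|\le CZ_t,\qquad|z_t-\tilde z_t|\le CZ_t(M_t+\Sigma_t). \tag{11}$$

**Step 4: the difference of the weights.** By (1),

$$U_{t+2}-U_t=z_tY_t,\qquad Y_t=\big[A_{t+1}(B_t-I)-A_t\big](\mathbf e+\chi_t),$$

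and likewise with tildes. Lemma 5(b) gives $\|Y_t\|\le C\theta_t$, and Step 3 gives $\|Y_t-\tilde Y_t\|\le CM_t$. Write

$$z_tY_t-\tilde z_t\tilde Y_t=(z_t-\tilde z_t)Y_t+\tilde z_t(Y_t-\tilde Y_t).$$

We use (11), the relation $\gamma\le C\alpha$, and the bound $\mu^t\Sigma_t\le t\mu^tM_t\le CM_t$. They give

$$\Delta_{t+1}\le\Delta_t+CZ_tQ_t,\qquad\text{where }Q_t=M_t+\alpha\Sigma_t . \tag{12}$$

**Step 5: a weighted Gronwall argument.** By (12) and (5),

$$Q_{t+1}\le(1+\alpha+CZ_t)Q_t+\varepsilon(E_{t+1}-E_t),\qquad Q_0\le2\varepsilon E_0 .$$

We have $\sum_tZ_t\le C\rho/\gamma\le C$. The increment $E_j-E_{j-1}$ is at most $2\alpha E_j$, and it vanishes for $j>t_*$. Therefore

$$Q_t\le C\varepsilon e^{\alpha t}\Big(E_0+2\alpha\sum_{j=1}^{t_*}e^{-\alpha j}E_j\Big)\le C\varepsilon e^{\alpha(t-t_*)} .$$

Substituting into (12) and summing gives

$$\Delta_{T+1}\le\rho\varepsilon E_0+C\rho\varepsilon\sum_{t\le T}e^{-2\alpha|t-t_*|}\le C\,\frac{\rho\varepsilon}{\gamma}\,E_{T+1}\le\frac CK\,\rho\varepsilon_kE_{T+1}.$$

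For large $K$ this implies (10) at time $T+1$, which completes the induction.

Thus $\|U_t-\tilde U_t\|\le(C/K)\rho\varepsilon_k$ at all times, including the steps discarded in Lemma 4. The function-space bound follows from (2). Both losses tend to zero by Lemma 5(a) and (11).

Case I, combined with Step 1 for $\delta_1=\delta_0$, proves the main statement. Case II proves (i). ∎

## B Proof of Theorem 2

We work in Case II, where $\gamma=\rho\asymp\delta$, and allow constants to depend on $k$. They do not depend on $q$, so the conclusions hold with probability tending to one.

The linearized residual has component $(-1-\delta)^t\,\mathbf e^\top G(0)$ along $\mathbf e$, so it diverges. By Lemmas 4 and 5, $U_t$ converges. Moreover, for $J\ge1$ and $t\ge t_*+J/\rho$,

$$\|U_t+\tau_\infty b\|\le C\rho\big(e^{-cJ}+\rho+o(1)\big), \tag{13}$$

where $o(1)$ refers to $m\to\infty$. Since $\tau_\infty\asymp\rho$, this gives $\lim_t\|U_t\|_2\asymp\rho$, which is the first estimate.

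For small $\bar\delta_k$ we have $\varepsilon_k\le C\rho^{k-1}\le1$. Theorem 4 then gives

$$\|U_t-\tilde U_t\|+|g_t-\tilde g_t|\le C\rho^k . \tag{14}$$

It remains to show that $N:=\sup_t\|U_t-\tilde U_t\|_2$ is at least $c\rho^k$.

**Step 1: a test direction.** Let $V=(\mathsf b_k(w_{r,0}))_r$. The arguments used for $b$, with Lemma 3, show that with probability tending to one

$$\|V\|\le C,\qquad\|V\|_2\ge c,\qquad|A_\circ^*V|\le\rho .$$

Put $X_t=\langle V,U_t-\tilde U_t\rangle$, so that $|X_t|\le CN$.

Let $\mathcal R=A-\tilde A$. On a ball of radius $C\rho$, this map is $O(\rho^k)$ and its derivative $\mathcal R'$ is $O(\rho^{k-1})$. By (1),

$$X_{t+1}-X_t=-(A_t^*V)^\top(g_t-\tilde g_t)-\big\langle V,(A(U_t)-A(\tilde U_t))\tilde g_t\big\rangle-\big\langle V,\mathcal R(\tilde U_t)\tilde g_t\big\rangle .$$

We have $|A_t^*V|\le C\rho$, and (2) gives $|g_t-\tilde g_t|\le C(N+\rho^{k+1})$. With Lemma 1, the first two terms are $O(\rho N+\rho^{k+2})$. By (14), removing the tildes in the third term costs $O(\rho^{2k})$, which is $O(\rho^{k+2})$. Hence

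$$X_{t+1}-X_t=-\langle V,\mathcal R(U_t)g_t\rangle+O(\rho N+\rho^{k+2}). \tag{15}$$

**Step 2: a drift of constant sign.** Let $t\ge t_*+J/\rho$, so that $\theta_t\le C\rho$. By Lemma 5,

$$g_t+g_{t+1}=O(\rho^2),\qquad g_t=z_t\mathbf e+O(\rho^2),\qquad U_{t+1}-U_t=-z_tv+O(\rho^2).$$

Let $\overline{\mathcal R'}$ be the average of $\mathcal R'$ over $[U_t,U_{t+1}]$. Adding (15) at times $t$ and $t+1$ gives

$$\begin{aligned}X_{t+2}-X_t&=\big\langle V,(\mathcal R(U_{t+1})-\mathcal R(U_t))g_t\big\rangle+O(\rho N+\rho^{k+2})\\&=-z_t^2\,\big\langle V,\overline{\mathcal R'}[v]\,\mathbf e\big\rangle+O(\rho N+\rho^{k+2}).\end{aligned} \tag{16}$$

Recall that $v_r=a_r\nabla\phi(w_{r,0})$ and $a_r^2=1$. For $\|U\|\le C\rho$, Taylor's theorem gives

$$\big(\mathcal R'(U)[v]\,\mathbf e\big)_r=\frac1{(k-1)!}\nabla^{k+1}\phi(w_{r,0})\big[\nabla\phi(w_{r,0}),u_r^{\otimes(k-1)},\,\cdot\,\big]+O(\rho^k).$$

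By (13), we may replace $U$ by $-\tau_\infty b$ along the segment, with a controlled error. This yields

$$\big\langle V,\overline{\mathcal R'}[v]\,\mathbf e\big\rangle=\frac{(-\tau_\infty)^{k-1}}{(k-1)!}\|V\|_2^2+O\Big(\rho^{k-1}\big(e^{-cJ}+\rho+o(1)\big)\Big).$$

Fix a large $J$. For small $\bar\delta_k$ and large $m$, this quantity has sign $(-1)^{k-1}$ and modulus at least $c\rho^{k-1}$.

**Step 3: accumulating the drift.** Sum (16) over the $\lceil1/\rho\rceil$ times $t_1,t_1+2,t_1+4,\dots$, where $t_1=t_*+\lceil J/\rho\rceil$. By Lemma 5(d), $|z_t|\ge c\rho$ at all these times. The left side telescopes and is $O(N)$, so

$$c\rho^k\le CN+C\rho^{k+1}.$$

After decreasing $\bar\delta_k$, we obtain $N\ge c\rho^k$. The Frobenius norm equals $\sqrt m\,\|\cdot\|_2$, so the theorem follows. ∎

## C Proof of Theorem 3

We use the notation of Appendix A.2, with the original clock and learning rate. Constants may depend on $\eta$, $R$ and $\nu$, but not on $k$. For large $m$, the number $\Lambda=1+\delta$ lies in $[1+c,C]$.

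**Step 1: an adapted norm.** The norm $\|U\|_*=\|PU\|_2+\|(I-P)U\|$ is equivalent to $\|U\|$, uniformly in $m$. Indeed, $P$ is bounded, and $\|A_\circ g\|\le C|g|\le C\|A_\circ g\|_2$.

The operator $I-\eta A_\circ A_\circ^*$ is the identity on $\ker P$. On the range of $P$ it is symmetric with spectrum in $[-\Lambda,1]$. Its norm for $\|\cdot\|_*$ is therefore at most $\Lambda$.

Let $\Phi(U)=U-\eta A(U)G(U)$ be the gradient descent map. Lemma 1 and the bound $|G(U)|\le C(h+\|U\|)$ give

$$\|\Phi(U)-\Phi(U')\|_*\le\big(\Lambda+C(h+\|U\|+\|U'\|)\big)\|U-U'\|_* . \tag{17}$$

**Step 2: growth of the full trajectory.** Take $U'=0$ in (17), and note that $\|\Phi(0)\|_*\le Ch$. For a large constant $C_2$, the sequence $N_t=\|U_t\|_*+C_2h$ then satisfies

$$N_{t+1}\le\Lambda N_t(1+CN_t).$$

Since $\sum_{j<t}\rho_j\le C\rho_t$, induction gives $N_t\le2C_2\rho_t$ as long as $\rho_t$ is below a small constant.

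Only a bounded number of further steps have $\rho_t\le R$. Each multiplies $N_t$ by at most a constant, because $\|\Phi(U)\|\le C(h+\|U\|)$. Thus $\|U_t\|\le C\rho_t$ whenever $\rho_t\le R$.

**Step 3: the coupling.** Fix $t$ as in (a), and assume inductively that (a) holds at all earlier times. For $j<t$ we then have $\|\tilde U_j\|\le C\rho_j$. For large $K$ we also have $\omega(C\rho_j)\le1$, so Lemma 1 gives

$$\|\Phi(\tilde U_j)-\tilde\Phi(\tilde U_j)\|_*\le C\rho_j\,\omega(C\rho_j).$$

By (17), the relative errors $d_j=\|U_j-\tilde U_j\|_*/\rho_j$ satisfy

$$d_{j+1}\le(1+C\rho_j)d_j+C\omega(C\rho_j),\qquad d_0=0 .$$

Hence

$$d_t\le Ce^{CR}\,\omega(C\rho_t)\sum_{j<t}\Lambda^{j-t}\le\frac CK\,\omega(K\rho_t).$$

This proves (a) for large $K$.

**Step 4: extension to all time.** Under the hypotheses of (b), we have $|g_T|^2=2L(W_T)/m\le2c$ and $\|I-\eta A_T^*A_T\|\le1-\nu$. For large $K'$, part (a) and (2) give

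$$\max_{t\le T}\|U_t-\tilde U_t\|+|g_T-\tilde g_T|\le(C/K')\,\omega(K').$$

The quantity $\varepsilon$ in Lemma 2 obeys the same bound, since $\|U_T\|\le C$. For small $c$ and large $K'$, Lemma 2 therefore applies with $\nu/\eta$ in place of $\nu$. It gives

$$\sup_{t\ge0}\|U_t-\tilde U_t\|\le(C/K')\,\omega(K')\le\omega(K'),$$

which is (b). ∎
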